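\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\bbP}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{Almost Sure Quadratic Convergence of a Randomized Newton Method with Unknown Minimum Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Newton method with additive Gaussian noise whose amplitude is a power $\alpha$ of the gap between the current objective value and an estimate of the minimum. For nonconvex functions on the torus that grow quadratically away from their global minimizers, we prove almost sure Q-quadratic convergence to a global minimizer for every $\alpha>0$. The minimum value is unknown and the minimizers need not be isolated. This strengthens a theorem of Huynh and Engquist, which requires the exact minimum value, a unique nondegenerate minimizer and $\alpha>1$. The estimate is the best of an arbitrarily sparse sequence of random function values, and the proof shows that the noise vanishes after finitely many steps. We also determine exactly when the scheme with known minimum value converges, and when it does so quadratically.
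\end{abstract}

\section{Introduction}
Newton's method converges quadratically near a nondegenerate minimizer, but it cannot tell a global minimizer from any other critical point. Adding noise lets the iterates leave the wrong critical points. The difficulty is to remove the noise in a way that preserves both the global search and the local rate.

In classical annealing \cite{Geman1986,Chiang1987} the noise decays logarithmically in time, and convergence is slow and holds in a distributional sense. Better results are available when the noise depends on the objective value. For gradient descent with noise that vanishes at the minimum value, \cite{Wojtowytsch} proves almost sure linear convergence to a global minimizer. Algebraic rates in probability are proved in \cite{ERY1,ERY2}. Those two papers propose estimating the minimum value during the run, although their convergence theorems take it as known. Estimated lower bounds are used in \cite{Bao} for nearly convex functions.

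The closest work is that of Huynh and Engquist \cite{HE}, who add noise of amplitude $(f(X_n)-f_{\min})^\alpha$ to the Newton step on the torus. They assume that $f_{\min}$ is known and that the global minimizer is unique and nondegenerate. For $\alpha>1$ they prove almost sure convergence, with an error that is eventually bounded by a quadratically convergent sequence. For $\alpha>\frac12$ they obtain a linear bound, and they leave the quadratic rate at $\alpha=1$ open. They propose three extensions: quasi-Newton steps, larger sets of minimizers, and an unknown minimum value. For the last one they expect a mode of convergence weaker than almost sure.

We carry out all three extensions and keep almost sure convergence. In place of $f_{\min}$ we use the smallest value of $f$ found at uniformly random probe points, which may be drawn as rarely as one likes. Theorem \ref{thm:main} shows that the iterates then converge Q-quadratically to a global minimizer for every $\alpha>0$, even if the minimizers form a manifold. Finitely many probes would not suffice, so the expectation in \cite{HE} is correct for estimates built from the iterates alone. Theorem \ref{thm:sharp} completes the analysis of the original scheme: it is R-quadratic exactly when $\alpha\geq1$, it fails almost surely when $\alpha<\frac12$, and at $\alpha=\frac12$ an explicit function of the Hessian decides. For $\alpha<1$ the estimate is therefore asymptotically better than the exact minimum value.

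Pairing a local method with a random search is an old idea. If the iterate may jump to the best sampled point, almost sure convergence is classical \cite{Solis1981}, and local steps can then supply a fast rate; see \cite{Dong} for gradient descent paired with Langevin dynamics. We make no claim of greater efficiency than such methods. In our scheme the probe locations are discarded, and the iterates have to find the minimizer through their own noise, as in \cite{HE}.

The next section contains the statements and proofs. For $\alpha>\frac12$, a single bounded supermartingale covers both exploration and exploitation, without any Markov property. For $\alpha\leq\frac12$, the noise may repel the iterates from the minimizers. We show that they nevertheless fall below the current estimate infinitely often, and that they eventually stay below it.

\section{Statement of Results and Proofs}
We work on $\T^d=\R^d/\mathbb Z^d$. Functions on $\T^d$ are viewed as periodic functions on $\R^d$, and the iterates are computed in $\R^d$. Let $S\subset\R^d$ be the set of global minimizers of $f$, and write
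\begin{gather*}
h=f-f_{\min},\qquad r(x)=\operatorname{dist}(x,S),\qquad H=\nabla^2f,\qquad M=\max_x\norm{H(x)}.
\end{gather*}
The letters $c,C$ denote positive deterministic constants that may change from line to line. They may depend on $f$ and on the fixed parameters of a statement, but not on $n$ or on the starting point. Convergence $X_n\to X_\infty$ is \emph{Q-quadratic} if $\norm{X_{n+1}-X_\infty}=O(\norm{X_n-X_\infty}^2)$. It is \emph{R-quadratic}, a weaker property, if $\norm{X_n-X_\infty}=O(\exp(-\xi2^n))$ for some $\xi>0$.

\subsection*{Assumptions}
Our hypotheses are the following.
\begin{itemize}
\item[\textbf{A1}] $f\in C^2(\T^d)$ is not constant.
\item[\textbf{A2}] For some $r_0,m,L>0$ and all $x,x'$ with $r(x),r(x')<r_0$,
\begin{gather*}
h(x)\geq\frac m2r(x)^2,\qquad \norm{H(x)-H(x')}\leq L\norm{x-x'}.
\end{gather*}
\end{itemize}
Let $k$ and $K$ be the smallest and the largest rank of $H$ on $S$. The setting of \cite{HE} is the special case of a single minimizer in $\T^d$, and there $k=K=d$. The next proposition is essentially contained in \cite{Rebjock}. We include its short proof.

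\begin{proposition}\label{prop:geometry}
Under \textbf{A1}--\textbf{A2}, for all $x,v\in\R^d$ and $y\in S$,
\begin{gather}
c\,r(x)^2\leq h(x)\leq\frac M2r(x)^2,\qquad\norm{\nabla f(x)}\leq Mr(x),\label{eq:growth}\\
\norm{H(y+v)-H(y)}\leq C\norm v,\qquad\left|h(y+v)-\tfrac12v^TH(y)v\right|\leq C\norm v^3.\label{eq:taylor}
\end{gather}
If $r(x)$ is small enough, then
\begin{gather}\label{eq:errorbound}
\norm{\nabla f(x)}\geq\frac m2r(x).
\end{gather}
Near each $y\in S$, the set $S$ is a $C^1$ submanifold of codimension $\operatorname{rank}H(y)$, and $k\geq1$.
\end{proposition}
\begin{proof}
The upper bounds in \eqref{eq:growth} hold because $\nabla f=0$ on $S$. The lower bound follows from \textbf{A2} where $r<r_0$ and from compactness elsewhere. The first bound in \eqref{eq:taylor} follows from \textbf{A2} if $\norm v<r_0$ and from the boundedness of $H$ otherwise. Integrating it gives $\nabla f(y+v)=H(y)v+O(\norm v^2)$ and then the second bound. If $y$ is a minimizer nearest to $x$, these expansions yield
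\begin{gather*}
(x-y)^T\nabla f(x)=2h(x)+O(r(x)^3)\geq mr(x)^2-Cr(x)^3,
\end{gather*}
which proves \eqref{eq:errorbound}.

Now fix $y\in S$ and let $\Pi$ be the orthogonal projection onto the range of $H(y)$. By the implicit function theorem, $S'=\{\Pi\nabla f=0\}$ is near $y$ a $C^1$ submanifold of codimension $\operatorname{rank}H(y)$, and it contains $S$. Let $x\in S'$ be close to $y$ and let $y'$ be a minimizer nearest to $x$. Since $(I-\Pi)H(y)=0$,
\begin{gather*}
\nabla f(x)=(I-\Pi)\int_0^1\big[H(y'+t(x-y'))-H(y)\big](x-y')\,dt.
\end{gather*}
Thus $\norm{\nabla f(x)}\leq C\norm{x-y}r(x)$, and \eqref{eq:errorbound} forces $r(x)=0$. Hence $S=S'$ near $y$. In particular, the closed set $\{y\in S:H(y)=0\}$ is also open in $\R^d$. It is empty because $f$ is not constant.
\end{proof}

For $\alpha>0$ and a deterministic starting point $X_0$, the scheme is
\begin{gather}\label{eq:scheme}
X_{n+1}=T(X_n)+\sigma_nZ_n,\qquad\sigma_n=\big(f(X_n)-\ell_n\big)_+^\alpha,\qquad T(x)=x-H^\dagger(x)\nabla f(x).
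\end{gather}
Here $t_+=\max\{t,0\}$. The matrix $H^\dagger(x)$ inverts $H(x)$ on the eigenspaces whose eigenvalues exceed $\norm{\nabla f(x)}$ in absolute value, and is zero on the others. We truncate because the classical Newton map can fail near non-isolated minimizers \cite{Rebjock}. If $k=d$, then $H^\dagger=H^{-1}$ near $S$. Our proofs use the formula for $T$ only near $S$, so when $k=d$ all results also hold for the untruncated map of \cite{HE}.

The iterate $X_n$ and the \emph{level} $\ell_n$ are adapted to a filtration $(\F_n)$. The vector $Z_n\sim N(0,I_d)$ is $\F_{n+1}$-measurable and independent of $\F_n$. We write
\begin{gather*}
h_n=h(X_n),\qquad r_n=r(X_n),\qquad\delta_n=\ell_n-f_{\min},
\end{gather*}
so that $\sigma_n=(h_n-\delta_n)_+^\alpha$. The levels are \emph{admissible} if $\delta_n\geq0$ and $\delta_n\to0$ almost surely. The choice $\ell_n\equiv f_{\min}$ is that of \cite{HE}, and a positive part with an estimated level appears in \cite{ERY2}.

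Our main choice needs no prior information about $f$. Fix an infinite set $\mathcal P\subset\{0,1,2,\dots\}$ of probe times with $0\in\mathcal P$, and let $\nu_n=\#(\mathcal P\cap[0,n])$. Let $U_0,U_1,\dots$ be uniform on $\T^d$, independent of each other and of $(Z_n)$. The \emph{sampled level} is
\begin{gather}\label{eq:level}
\ell_n=\min\{f(U_j):j\in\mathcal P,\ j\leq n\},
\end{gather}
with $\F_n$ generated by $Z_0,\dots,Z_{n-1},U_0,\dots,U_n$. It is admissible under \textbf{A1} alone, since each set $\{h<t\}$ with $t>0$ has positive volume.

The main theorem rests on several lemmas, the first of which concerns the step without noise. Newton steps of prescribed rank are studied in \cite{Zeng}, and our argument follows the error bound analysis of \cite{Yamashita}.

\begin{lemma}[Newton estimate near the set of minimizers]\label{lem:newton}
Under \textbf{A1}--\textbf{A2} there are $b,C_0>0$ such that
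\begin{gather}\label{eq:newton}
\norm{T(x)-x}\leq C_0r(x),\qquad r(T(x))\leq C_0r(x)^2\qquad\text{whenever }h(x)\leq b.
\end{gather}
\end{lemma}
\begin{proof}
On $S$ we have $T(x)=x$. Let $r=r(x)>0$ be small, let $y$ be a nearest minimizer, and put $e=x-y$, $g=\nabla f(x)$ and $s=T(x)-x$. Then $g=H(x)e+w$ with $\norm w\leq\frac L2r^2$. Let $\Pi=H^\dagger(x)H(x)$ be the projection onto the retained eigenspaces. By \eqref{eq:errorbound}, $\norm{H^\dagger(x)}\leq1/\norm g\leq2/(mr)$, so
\begin{gather*}
\norm s=\norm{\Pi e+H^\dagger(x)w}\leq(1+L/m)r.
\end{gather*}
The discarded eigenvalues have absolute value at most $\norm g\leq Mr$. Therefore
\begin{gather*}
\norm{g+H(x)s}=\norm{(I-\Pi)(H(x)e+w)}\leq(M+L/2)r^2.
\end{gather*}
Hence $\norm{\nabla f(x+s)}\leq\norm{g+H(x)s}+\frac L2\norm s^2\leq Cr^2$, and we conclude by applying \eqref{eq:errorbound} at $x+s$.
\end{proof}

The probabilistic lemmas need much less than \eqref{eq:newton}. We prove them for any recursion $X_{n+1}=Y_n+\sigma_nZ_n$ in which $Y_n$ is $\F_n$-measurable and
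\begin{gather}\label{eq:descent}
h(Y_n)\leq h_n-\mu h_n^{2\theta}\qquad\text{whenever }h_n\leq b,
\end{gather}
for constants $\theta\in[\frac12,1)$ and $\mu,b\in(0,1)$. We are always free to decrease $b$. By \eqref{eq:growth} and \eqref{eq:newton}, $h(T(x))\leq Ch(x)^2$ near $S$. So $Y_n=T(X_n)$ satisfies \eqref{eq:descent} with $\theta=\frac12$ and any $\mu<1$, provided $b$ is small enough.

\begin{lemma}[A global supermartingale]\label{lem:super}
Assume \textbf{A1}, \eqref{eq:descent} and $\alpha>\theta$, and let the levels be admissible. Then $h_n\to0$ almost surely. If $\theta=\frac12$ and $b$ is small enough, there is $\gamma>0$ such that for all $j\geq0$,
\begin{gather}\label{eq:tail}
\bbP{h_n>e^{-\gamma n}\text{ for some }n\geq2j}\leq\bbP{\sup_{i\geq j}\delta_i>b/2}+Ce^{-\gamma j}.
\end{gather}
In that case, almost surely $h_n\leq e^{-\gamma n}$ for all large $n$.
\end{lemma}
\begin{proof}
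Decrease $b$ so that $Md\,b^{2\alpha-2\theta}\leq\mu$, and let $W_n=\min\{h_n,b\}$. If $h_n\leq b$, then Taylor's formula and $\sigma_n\leq h_n^\alpha$ give
\begin{gather*}
\E{W_{n+1}\mid\F_n}\leq\E{h_{n+1}\mid\F_n}\leq h(Y_n)+\frac{Md}2\sigma_n^2\leq W_n-\frac\mu2W_n^{2\theta}.
\end{gather*}
If $h_n>b$, then $W_{n+1}\leq b=W_n$. If moreover $\delta_n\leq b/2$, then $(b/2)^\alpha\leq\sigma_n\leq(\max h)^\alpha$. The conditional density of $X_{n+1}$ on $\T^d$ is then bounded below by a positive constant, whatever $Y_n$ is, so $\bbP{h_{n+1}\leq b/2\mid\F_n}\geq c$. In all cases, for some $c_1\in(0,1)$,
\begin{gather}\label{eq:drift}
\E{W_{n+1}\mid\F_n}\leq W_n-c_1W_n^{2\theta}\mathbf 1_{\{\delta_n\leq b/2\}}.
\end{gather}
It follows that $\sum_nW_n^{2\theta}\mathbf 1_{\{\delta_n\leq b/2\}}$ has finite expectation. Since $\delta_n\to0$, we obtain $h_n\to0$ almost surely.

Let $\theta=\frac12$, write $1-c_1=e^{-4\gamma}$, and let $A_{j,n}=\{\delta_i\leq b/2\text{ for }j\leq i<n\}$. Iterating \eqref{eq:drift} gives $\E{W_n\mathbf 1_{A_{j,n}}}\leq e^{-4\gamma(n-j)}$. By Markov's inequality,
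\begin{gather*}
\bbP{A_{j,n}\cap\{W_n>e^{-\gamma n}\}}\leq e^{-\gamma n},\qquad n\geq2j.
\end{gather*}
Once $e^{-2\gamma j}<b$, we may replace $W_n$ by $h_n$ here, and summing over $n$ gives \eqref{eq:tail}. Smaller $j$ are covered by enlarging $C$. The last claim holds because the right side of \eqref{eq:tail} tends to zero.
\end{proof}

To treat $\alpha\leq\frac12$ we need the probability of landing very close to $S$. Below, $Z\sim N(0,I_d)$ and $V(t)=\bbP{h(U_0)\leq t}$.

\begin{proposition}[Gaussian measure of sublevel sets]\label{prop:gauss}
Assume \textbf{A1}--\textbf{A2} and fix $A\geq1$. For all $t>0$, $z\in\R^d$ and $0<\sigma\leq A$, we have $V(t)\leq Ct^{k/2}$ and
\begin{align}
\bbP{h(z+\sigma Z)\leq t}&\leq C(t/\sigma^2)^{k/2},\label{eq:upper}\\
\bbP{h(z+\sigma Z)\leq t}&\geq c\min\{1,t/\sigma^2\}^{K/2}\qquad\text{if }r(z)\leq A\sigma,\label{eq:lower}\\
\E{h(z+\sigma Z)^{-p}}&\leq C\sigma^{-2p}\qquad\text{for each fixed }p\in(0,k/2).\label{eq:negative}
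\end{align}
\end{proposition}
\begin{proof}
By Proposition \ref{prop:geometry}, finitely many bi-Lipschitz charts and their integer translates cover $S$. Each chart flattens $S$ to a subspace of codimension between $k$ and $K$. Computing volumes in these charts, we find $\rho_0>0$ such that for $0<\varepsilon\leq\rho\leq\rho_0$,
\begin{align*}
|\{r\leq\varepsilon\}\cap B_\rho(x)|&\leq C(\varepsilon/\rho)^k\rho^d\qquad\text{for }x\in\R^d,\\
|\{r\leq\varepsilon\}\cap B_\rho(y)|&\geq c(\varepsilon/\rho)^K\rho^d\qquad\text{for }y\in S.
\end{align*}
Covering the unit cube by balls of radius $\rho_0$ and using \eqref{eq:growth} gives the bound on $V$.

Now take $\rho=\rho_0\sigma/A$ and tile $\R^d$ by cubes of diameter $\rho$. Since $\rho/\sigma$ is fixed, the maxima of the density of $z+\sigma Z$ over these cubes have sum at most $C\rho^{-d}$. Thus $\bbP{r(z+\sigma Z)\leq\varepsilon}\leq C(\varepsilon/\sigma)^k$ for $\varepsilon\leq\rho$, and this bound is trivial for $\varepsilon>\rho$. If $r(z)\leq A\sigma$ and $y$ is a minimizer nearest to $z$, the density is at least $c\rho^{-d}$ on $B_\rho(y)$. The same probability is then at least $c\min\{1,\varepsilon/\sigma\}^K$. With \eqref{eq:growth}, these bounds give \eqref{eq:upper} and \eqref{eq:lower}. Finally, by \eqref{eq:upper},
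\begin{gather*}
\sigma^{2p}\,\E{h(z+\sigma Z)^{-p}}\leq1+C\int_1^\infty s^{-k/(2p)}\,ds\leq C.\qedhere
\end{gather*}
\end{proof}

We use two theorems of L\'evy \cite[Sections 12.15 and 14.2]{Williams}, valid for any filtration. The conditional Borel--Cantelli lemma says that, up to a null set, events $A_n\in\F_{n+1}$ occur infinitely often exactly when $\sum_n\bbP{A_n\mid\F_n}=\infty$. The zero-one law says that $\bbP{A\mid\F_n}\to\mathbf 1_A$ almost surely for every $A\in\F_\infty$.

\begin{lemma}[The sampled level decreases slowly]\label{lem:level}
Assume \textbf{A1}--\textbf{A2} and \eqref{eq:level}. Almost surely $\inf_n\nu_n^3\delta_n>0$ and $\sum_n\delta_n^{k/2}=\infty$.
\end{lemma}
\begin{proof}
Since $k\geq1$ and $V\leq1$, we have $V(t)\leq C\sqrt t$. So $h>0$ at every probe almost surely, and $h\leq i^{-3}$ at the $i$-th probe with probability at most $Ci^{-3/2}$. The first claim follows from the Borel--Cantelli lemma. Since $\delta_n$ is positive and tends to zero, $\delta_{n+1}<\delta_n$ infinitely often. The conditional Borel--Cantelli lemma gives
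\begin{gather*}
\infty=\sum_n\bbP{\delta_{n+1}<\delta_n\mid\F_n}\leq\sum_nV(\delta_n)\leq C\sum_n\delta_n^{k/2}.\qedhere
\end{gather*}
\end{proof}

When $k=K$, the next lemma says that an iterate is at least as likely as a probe to fall below the level, up to a constant factor and wherever the previous iterate lies.

\begin{lemma}[Entrance below the level]\label{lem:entrance}
Assume \textbf{A1}--\textbf{A2}, \eqref{eq:descent} with $\theta=\frac12$, and $\alpha\leq\frac12$. Fix $\kappa\in(1-\mu^2,1]$. On the event $\{0<\delta_n\leq b/2\}$,
\begin{gather*}
\bbP{h_{n+1}\leq\kappa\delta_n\mid\F_n}\geq c\,\delta_n^{K/2}.
\end{gather*}
\end{lemma}
\begin{proof}
Since $\sigma_n\leq(\max h)^\alpha$, the claim follows from \eqref{eq:lower} whenever $\sigma_n>0$ and $r(Y_n)\leq C\sigma_n$.

Suppose that $h_n>(1+\mu)\delta_n$. Then $\sigma_n\geq ch_n^\alpha\geq c\sqrt{h_n}$, because $h$ is bounded and $\alpha\leq\frac12$. Also $h(Y_n)\leq Ch_n$, by \eqref{eq:descent} if $h_n\leq b$ and by boundedness otherwise. Hence $r(Y_n)\leq C\sigma_n$.

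Suppose instead that $h_n\leq(1+\mu)\delta_n$. Then $h_n\leq b$, so $h(Y_n)\leq(1-\mu^2)\delta_n$ and $r(Y_n)\leq C\sqrt{\delta_n}$. By \eqref{eq:growth} and Taylor's formula, there is a constant $\eta>0$ such that
\begin{gather*}
h(Y_n+v)\leq(1-\mu^2)\delta_n+C\sqrt{\delta_n}\norm v+\frac M2\norm v^2\leq\kappa\delta_n\qquad\text{for }\norm v\leq\eta\sqrt{\delta_n}.
\end{gather*}
If $\sigma_n\leq\eta\sqrt{\delta_n}$, the probability in question is at least $\bbP{\norm Z\leq1}$. Otherwise $r(Y_n)\leq C\sigma_n$ once more.
\end{proof}

To combine the last two lemmas, we ask that at least one of the following holds:
\begin{gather}\label{eq:schedule}
\alpha>\tfrac12,\qquad\text{or}\qquad k=K,\qquad\text{or}\qquad\nu_n=O\big(n^{1/(2d)}\big).
\end{gather}
This is automatic in the setting of \cite{HE}. It holds for all $f$ and all $\alpha$ if the probes are sparse, for example if $\mathcal P=\{0,1,2,4,8,\dots\}$.

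\begin{lemma}[Extinction of the noise]\label{lem:extinction}
Assume \textbf{A1}--\textbf{A2}, \eqref{eq:level}, \eqref{eq:schedule}, and \eqref{eq:descent} with $\theta=\frac12$. Almost surely $\sigma_n=0$ for all large $n$, and $h_n\to0$.
\end{lemma}
\begin{proof}
Let $\mathcal E=\{h_n\leq\delta_n\text{ for all large }n\}$. It suffices to prove $\bbP{\mathcal E}=1$. For $\alpha>\frac12$, this holds because $h_n$ decays exponentially by Lemma \ref{lem:super}, while $\inf_n(n+1)^3\delta_n>0$ by Lemma \ref{lem:level}.

Let $\alpha\leq\frac12$. Then $\sum_n\delta_n^{K/2}=\infty$ almost surely. If $k=K$, this is the second claim of Lemma \ref{lem:level}. If $\nu_n=O(n^{1/(2d)})$, the first claim bounds $\delta_n^{K/2}$ below by a positive random multiple of $n^{-3/4}$. Lemma \ref{lem:entrance} with $\kappa=1$ and the conditional Borel--Cantelli lemma now show that the events
\begin{gather*}
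A_n=\{h_{n+1}\leq\delta_n\leq b/2\}
\end{gather*}
occur infinitely often almost surely.

Put $q=1-\mu$. Suppose that $A_n$ occurs and that
\begin{gather}\label{eq:slow}
h(U_{n+1+j})>q^j\delta_n\qquad\text{for all }j\geq0.
\end{gather}
Then $\delta_{n+1+j}\geq q^j\delta_n$ for all $j\geq0$. We claim that $h_{n+1+j}\leq q^j\delta_n$ for all $j\geq0$. This is true for $j=0$. If it is true for $j$, then $\sigma_{n+1+j}=0$, and \eqref{eq:descent} gives it for $j+1$. Thus $\mathcal E$ occurs.

Let $\mathcal G_n$ be generated by $\F_n$ and $Z_n$. Then $A_n\in\mathcal G_n$, and the points $U_{n+1+j}$ in \eqref{eq:slow} are independent of $\mathcal G_n$. Hence, on $A_n$,
\begin{gather*}
\bbP{\mathcal E\mid\mathcal G_n}\geq1-\sum_{j\geq0}V(q^j\delta_n)\geq1-C\sqrt{\delta_n}.
\end{gather*}
So $\limsup_n\bbP{\mathcal E\mid\mathcal G_n}=1$ almost surely, and L\'evy's zero-one law gives $\mathbf 1_{\mathcal E}=1$ almost surely.
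\end{proof}

We are ready to prove the main result.

\begin{theorem}[Almost sure quadratic convergence with unknown minimum value]\label{thm:main}
Assume \textbf{A1}--\textbf{A2}. Let $\alpha>0$, and let $(X_n)$ be given by \eqref{eq:scheme} with the sampled level \eqref{eq:level}, subject to \eqref{eq:schedule}. For every $X_0$, almost surely there are a global minimizer $X_\infty\in S$ and a finite time $N$ such that, for all $n\geq N$,
\begin{gather}\label{eq:main}
\sigma_n=0,\qquad\norm{X_{n+1}-X_\infty}\leq2C_0^2\norm{X_n-X_\infty}^2,\qquad\norm{X_n-X_\infty}\leq2\cdot2^{-2^{n-N}}.
\end{gather}
If $\alpha>\frac12$, then also $\bbP{N>2j}\leq Ce^{-c\nu_j}$ for all $j\geq0$, uniformly in $X_0$.
\end{theorem}
\begin{proof}
Let $N$ be the least integer such that $\sigma_n=0$, $h_n\leq b$ and $C_0r_n\leq\frac12$ for all $n\geq N$. It is almost surely finite by Lemma \ref{lem:extinction}. For $n\geq N$, Lemma \ref{lem:newton} gives
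\begin{gather*}
C_0r_{n+1}\leq(C_0r_n)^2,\qquad r_{n+1}\leq r_n/2,\qquad\norm{X_{n+1}-X_n}\leq C_0r_n.
\end{gather*}
Therefore $C_0r_n\leq2^{-2^{n-N}}$, and $X_n$ converges to a point $X_\infty\in S$ with $r_n\leq\norm{X_n-X_\infty}\leq2C_0r_n$. These inequalities imply \eqref{eq:main}.

Let $\alpha>\frac12$. For the sampled level,
\begin{gather*}
\bbP{\sup_{i\geq j}\delta_i>b/2}=\big(1-V(b/2)\big)^{\nu_j},\qquad\bbP{\delta_n<e^{-\gamma n}}\leq C(n+1)e^{-\gamma n/2}.
\end{gather*}
Combine these bounds with \eqref{eq:tail} and $\nu_j\leq j+1$. With probability at least $1-Ce^{-c\nu_j}$, we obtain $h_n\leq e^{-\gamma n}\leq\delta_n$ for all $n\geq2j$. This implies $N\leq2j$ once $j$ exceeds a deterministic constant. Smaller $j$ are covered by enlarging $C$.
\end{proof}

\begin{remark}
Take $\alpha>\frac12$, probe at every step, and let $\varepsilon,\eta\in(0,1)$. With probability at least $1-\eta$, every iterate with
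\begin{gather*}
n\geq\log_2\log_2(2/\varepsilon)+C\log(2/\eta)
\end{gather*}
lies within $\varepsilon$ of $X_\infty$. The constant $C$ contains the cost of the global search and can be very large in high dimension.
\end{remark}

\begin{remark}
Infinitely many probes are necessary. The argument is classical \cite{Stephens}; see also \cite[Proposition 1]{ERY1}. Consider an algorithm that sees $f,\nabla f,H$ at finitely many points per step. Suppose it converges almost surely to the global minimizer for every smooth $f$ whose global minimizer is unique and nondegenerate. Fix such an $f$ and a small ball $B\subset\T^d$, centered at $z$, that avoids its minimizer. Let $\phi$ be smooth and supported in $B$, with a unique and nondegenerate maximum $\phi(z)=1$. Then
\begin{gather*}
\tilde f=f_{\min}-1+(1-\phi)(h+1)
\end{gather*}
is in the same class, has minimizer $z$, and equals $f$ outside $B$. Run the algorithm on $f$ and $\tilde f$ with the same random input. If the first run never evaluates in $B$, the two runs coincide, so this event has probability zero. The evaluation points are thus almost surely dense. A convergent sequence together with finitely many other points is not dense.
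\end{remark}

We next consider other levels, including the exact one. The borderline case $\alpha=\frac12$ is governed by
\begin{gather*}
Q_y=\tfrac12Z^TH(y)Z,\qquad\lambda(y)=\E{\log Q_y},\qquad y\in S.
\end{gather*}

\begin{lemma}[The critical exponent]\label{lem:critical}
Assume \textbf{A1}--\textbf{A2}. In \eqref{eq:scheme}, let $\alpha=\frac12$, $\ell_n\equiv f_{\min}$ and $X_0\notin S$. Then $\bbP{r_n\to0}$ equals $1$ if $\lambda(y)<0$ for some $y\in S$, and equals $0$ otherwise.
\end{lemma}
\begin{proof}
By \eqref{eq:upper}, almost surely no iterate lies in $S$. For $x\notin S$, put $X'=T(x)+\sqrt{h(x)}Z$ and $R=h(X')/h(x)$. Let $h(x)\leq b$, and let $y,y'$ be minimizers nearest to $x$ and $T(x)$. By \eqref{eq:newton}, $X'=y'+\sqrt{h(x)}(Z+w)$ with $\norm w+\norm{y'-y}\leq C\sqrt{h(x)}$. So \eqref{eq:taylor} gives
\begin{gather}\label{eq:ratio}
|R-Q_y|\leq C\sqrt{h(x)}\,(1+\norm Z)^3.
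\end{gather}

Suppose that $\lambda(y_0)<0$. Since $(\E{Q_{y_0}^p}-1)/p\to\lambda(y_0)$ as $p\downarrow0$, there is $p\in(0,\frac12]$ with $\E{Q_{y_0}^p}<1$. Let $D(x)=\operatorname{dist}(x,y_0+\mathbb Z^d)$. The maps $t\mapsto t^p$ and $t\mapsto t^{2p}$ are subadditive. By \eqref{eq:ratio}, \eqref{eq:taylor} and \eqref{eq:newton}, there are therefore $\eta,\rho,C_1>0$ such that, when $D(x)<\rho$,
\begin{gather*}
\E{h(X')^p}\leq(1-2\eta)h(x)^p,\qquad\E{D(X')^{2p}}\leq D(x)^{2p}+C_1h(x)^p.
\end{gather*}
Let $a=\eta\rho^{2p}/C_1$ and $W=\min\{h^p+\eta D^{2p}/C_1,\,a\}$. If $W(x)<a$, then $D(x)<\rho$, and so $\E{W(X')}\leq W(x)-\eta h(x)^p$. If $W(x)=a$, then $W(X')\leq W(x)$. In that case the probability of $W(X')\leq a/2$ is bounded below on each set $\{h\geq t\}$ with $t>0$, because the density of $X'$ on $\T^d$ is. Thus for every $t>0$ there is $c_t>0$ with
\begin{gather*}
\E{W(X')}\leq W(x)-c_t\mathbf 1_{\{h(x)\geq t\}},\qquad x\notin S.
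\end{gather*}
The expected number of $n$ with $h_n\geq t$ is at most $a/c_t$, and hence $h_n\to0$ almost surely.

Suppose now that $\lambda\geq0$ on $S$. We use a logarithmic test function in the manner of Lamperti \cite{Lamperti}. By \eqref{eq:negative}, $\E{R^{-1/4}}\leq C$. Also $\E{Q_y+Q_y^{-1/4}}\leq C$, since $H(y)$ is positive semidefinite and its largest eigenvalue is bounded above and below on $S$. For $s,t>0$ we have $|\log s-\log t|^3\leq C|s-t|^{1/8}(s^{-1/8}+t^{-1/8})$. Hence \eqref{eq:ratio} and the Cauchy--Schwarz inequality give
\begin{gather*}
\E{|\log R-\log Q_y|^3}\leq Ch(x)^{1/16}.
\end{gather*}
Moreover $\bbP{Q_y\leq\frac12}\geq\bbP{M\norm Z^2\leq1}>0$. For small $h(x)$, the variable $\Delta=-\log R$ therefore satisfies
\begin{gather*}
\E\Delta\leq Ch(x)^{1/48},\qquad\E{\Delta^2}\geq c,\qquad\E{|\Delta|^3}\leq C.
\end{gather*}
Let $u(x)=1+\log(\max h/h(x))\geq1$, so that $u(X')=u(x)+\Delta$. Using $\log(1+t)\leq t-t^2/2+t^3/3$ for $t>-1$, we find $b'>0$ such that
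\begin{gather*}
\E{\log u(X')}-\log u(x)\leq\frac{Ch(x)^{1/48}}{u(x)}-\frac c{u(x)^2}+\frac C{u(x)^3}\leq0\qquad\text{if }0<h(x)\leq b'.
\end{gather*}
Let $\tau_j=\inf\{n\geq j:h_n>b'\}$. The process $(\log u(X_{n\wedge\tau_j}))_{n\geq j}$ is integrable by \eqref{eq:negative} and is a nonnegative supermartingale. So it has a finite limit almost surely. If $h_n\to0$, then $\tau_j=\infty$ for some $j$ and $\log u(X_n)\to\infty$. This event must have probability zero.
\end{proof}

\begin{theorem}[General levels and sharp thresholds]\label{thm:sharp}
Assume \textbf{A1}--\textbf{A2} and let $(X_n)$ be given by \eqref{eq:scheme}.
\begin{itemize}
\item[(i)] Let $\alpha>\frac12$ and $\beta=\min\{2,2\alpha\}$. For any admissible levels and any $X_0$, almost surely there are $X_\infty\in S$ and $\xi>0$ with $\norm{X_n-X_\infty}=O(\exp(-\xi\beta^n))$. If $\alpha>1$, the convergence is Q-quadratic.
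\item[(ii)] Let $\ell_n\equiv f_{\min}$ and $X_0\notin S$. Then $\bbP{r_n\to0}=1$ if $\alpha>\frac12$, or if $\alpha=\frac12$ and $\inf_S\lambda<0$. In all other cases $\bbP{r_n\to0}=0$. For $\frac12<\alpha\leq1$, almost surely $\log r_{n+1}/\log r_n\to2\alpha$. R-quadratic convergence to a point of $S$ has probability one if $\alpha\geq1$ and zero if $\alpha<1$.
\item[(iii)] Let $\alpha<\frac12$ and $k=K$. Let $(\delta_n)$ be deterministic, positive and nonincreasing, with $\delta_n\to0$ and $\inf_n\delta_{n+1}/\delta_n>0$, and let $h(X_0)>\delta_0$. Then $\bbP{r_n\to0}=1$ if and only if $\sum_n\delta_n^{k/2}=\infty$. In that case \eqref{eq:main} holds almost surely for some finite $N$ and some $X_\infty\in S$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) An iterate that lies in $S$ never moves again, so we may assume that all $r_n$ are positive. By Lemma \ref{lem:super} and the Borel--Cantelli lemma, almost surely $r_n\leq Ce^{-\gamma n/2}$ and $\norm{Z_n}\leq n$ for all large $n$. For such $n$, Lemma \ref{lem:newton} gives
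\begin{gather}\label{eq:recursion}
r_{n+1}\leq C_0r_n^2+Cn\,r_n^{2\alpha},\qquad\norm{X_{n+1}-X_n}\leq C_0r_n+Cn\,r_n^{2\alpha}.
\end{gather}
Since $nr_n^{2\alpha-1}\to0$, eventually $r_{n+1}\leq r_n/2$ and $\norm{X_{n+1}-X_n}\leq Cr_n$. So $X_n\to X_\infty\in S$, and $r_n\leq\norm{X_n-X_\infty}\leq Cr_n$ for large $n$. If $\alpha>1$, then $nr_n^{2\alpha-2}\to0$, and \eqref{eq:recursion} gives the Q-quadratic rate. In general, $u_n=\log(1/r_n)$ satisfies $u_{n+1}\geq\beta u_n-\log(Cn)$ for large $n$. Hence, for all $j\geq0$,
\begin{gather*}
\beta^{-j}u_{n+j}\geq u_n-\sum_{i\geq0}\beta^{-i-1}\log\big(C(n+i)\big)\geq\frac{\gamma n}2-C\log n.
\end{gather*}
Fixing a large $n$ for which the right side is positive proves the rate.

(ii) The first two claims follow from (i) if $\alpha>\frac12$ and from Lemma \ref{lem:critical} if $\alpha=\frac12$. Let $\alpha<\frac12$ and $p=\alpha k<k/2$. For any admissible levels, $\sigma_n\geq(h_n/2)^\alpha$ on the event $\{h_n>2\delta_n\}$. On this event, \eqref{eq:negative} and $2\alpha<1$ give
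\begin{gather}\label{eq:repulsion}
\E{h_{n+1}^{-p}\mid\F_n}\leq C\big(h_n^{-p}\big)^{2\alpha}\leq\tfrac12h_n^{-p}+C.
\end{gather}
For the exact level, \eqref{eq:upper} shows that $h_n>0=2\delta_n$ almost surely for all $n$. Thus $\sup_n\E{h_n^{-p}}<\infty$. By Fatou's lemma $\liminf_nh_n^{-p}<\infty$ almost surely, which excludes $r_n\to0$.

For every $\alpha$, \eqref{eq:upper} gives $\bbP{h_{n+1}\leq n^{-4}h_n^{2\alpha}}\leq Cn^{-2}$. So almost surely
\begin{gather*}
u_{n+1}\leq2\alpha u_n+C\log n\qquad\text{for all large }n.
\end{gather*}
For $\frac12<\alpha\leq1$, this and the lower bounds in the proof of (i) give $u_{n+1}/u_n\to2\alpha$. For $\alpha<1$ it gives $u_n=o(2^n)$, which rules out R-quadratic convergence. For $\alpha\geq1$, R-quadratic convergence is part of (i).

(iii) Suppose that the series diverges. Let $\kappa=\inf_n\delta_{n+1}/\delta_n$, and choose $\mu$ and $b$ in \eqref{eq:descent} so that $1-\mu^2<\kappa$. By Lemma \ref{lem:entrance} and the conditional Borel--Cantelli lemma, almost surely $h_n\leq\delta_n\leq b$ for some $n$. Then $\sigma_n=0$ and $h_{n+1}\leq(1-\mu)\delta_n\leq\delta_{n+1}$. By induction the noise vanishes from then on, and \eqref{eq:main} follows as in Theorem \ref{thm:main}.

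Suppose that the series converges, and fix $t\in(\delta_0,h(X_0))$. The noise is nondegenerate on the nonempty open set $\{h>t\}$, so every event $A_j=\{h_0,\dots,h_j>t\}$ has positive probability. Take $j$ with $2\delta_j<t$ and let $\tau=\inf\{n\geq j:h_n\leq2\delta_n\}$. Iterating \eqref{eq:repulsion} gives
\begin{gather}\label{eq:stopped}
\E{h_n^{-p}\mathbf 1_{\{\tau>n\}}\mid A_j}\leq C_t,\qquad n\geq j,
\end{gather}
with $C_t$ independent of $j$ and $n$. On $\{\tau>n\}$ with $n\geq j$, the bound \eqref{eq:upper} gives $\bbP{\tau=n+1\mid\F_n}\leq C\delta_{n+1}^{k/2}h_n^{-p}$. Therefore
\begin{gather*}
\bbP{\tau<\infty\mid A_j}\leq CC_t\sum_{n>j}\delta_n^{k/2}<1
\end{gather*}
for large $j$. By \eqref{eq:stopped} and Fatou's lemma, $\liminf_nh_n^{-p}<\infty$ almost surely on $A_j\cap\{\tau=\infty\}$, an event of positive probability.
\end{proof}

\begin{remark}
Part (i) with $\ell_n\equiv f_{\min}$ contains the main theorem of \cite{HE} and settles the case $\alpha=1$. Part (iii) explains why the sampled level can succeed where the exact one fails. If $\delta_n$ is proportional to $(n+1)^{-s}$ with $s>0$, almost sure convergence holds exactly when $s\leq2/k$. Under strong noise the iterates must be able to find the region $\{f\leq\ell_n\}$, and an estimate that is too accurate makes this region too small.
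\end{remark}

Since the probabilistic lemmas use only \eqref{eq:descent}, they also apply to other local steps. Let $G(x)=x-t\nabla f(x)$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $f(G(x))\leq f(x)-\frac t2\norm{\nabla f(x)}^2$. Given an $\F_n$-measurable trial step $s_n$, consider the safeguarded scheme
\begin{gather}\label{eq:safe}
X_{n+1}=Y_n+\sigma_nZ_n,\qquad Y_n=\begin{cases}X_n+s_n,&f(X_n+s_n)\leq f(G(X_n)),\\ G(X_n),&\text{otherwise}.\end{cases}
\end{gather}
For BFGS, start from a symmetric positive definite matrix $B_0$ and write $g_n=\nabla f(X_n)$. Let $s_n=-B_n^{-1}g_n$, shortened to length $\norm{g_n}^{1/2}$ if it is longer. With $v_n=\nabla f(X_n+s_n)-g_n$, set
\begin{gather}\label{eq:bfgs}
B_{n+1}=B_n-\frac{B_ns_ns_n^TB_n}{s_n^TB_ns_n}+\frac{v_nv_n^T}{s_n^Tv_n}
\end{gather}
if $s_n^Tv_n>0$, and $B_{n+1}=B_n$ otherwise.

\begin{corollary}[Quasi-Newton steps and degenerate minimizers]\label{cor:other}
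Let $(X_n)$ be given by \eqref{eq:safe} with the sampled level and any $X_0$.
\begin{itemize}
\item[(i)] Assume \textbf{A1}--\textbf{A2} with $k=d$, and use the BFGS trial step. For every $\alpha>0$, almost surely $X_n$ reaches a global minimizer and stays there, or converges to one with $\norm{X_{n+1}-X_\infty}=o(\norm{X_n-X_\infty})$.
\item[(ii)] Let $f$ be any nonconstant real-analytic function on $\T^d$, and use the Newton trial step $s_n=T(X_n)-X_n$. For every $\alpha\geq1$, almost surely $r_n\to0$. Assumption \textbf{A2} is not needed.
\end{itemize}
\end{corollary}
\begin{proof}
Every $t\leq1/M$ passes the test that defines $G$, so
\begin{gather}\label{eq:armijo}
h(Y_n)\leq h_n-c\norm{\nabla f(X_n)}^2.
\end{gather}

(i) By \eqref{eq:growth}, \eqref{eq:errorbound} and \eqref{eq:armijo}, condition \eqref{eq:descent} holds with $\theta=\frac12$. By Lemma \ref{lem:extinction}, the noise eventually vanishes and $h_n\to0$. The decay is then geometric, by \eqref{eq:descent}. For large $n$ the steps have length at most $\norm{g_n}^{1/2}$, so they are summable and $X_n\to X_\infty\in S$. The limit is an isolated minimizer, $H_*=H(X_\infty)$ is positive definite, and eventually $r_n=\norm{X_n-X_\infty}$.

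Assume that $X_\infty$ is never reached. For large $n$ we have $s_n\neq0$ and
\begin{gather*}
\norm{v_n-H_*s_n}\leq\varepsilon_n\norm{s_n},\qquad\varepsilon_n=C(r_n+\norm{s_n}),\qquad\sum_n\varepsilon_n<\infty.
\end{gather*}
In particular $s_n^Tv_n>0$ for large $n$. We apply \cite[Theorem 3.2]{Byrd}. It states that if \eqref{eq:bfgs} starts from a symmetric positive definite matrix, with $s_n^Tv_n>0$ and with summable $\varepsilon_n$ as above for a symmetric positive definite $H_*$, then $B_n$ and $B_n^{-1}$ are bounded and $\norm{(B_n-H_*)s_n}=o(\norm{s_n})$. Hence $\norm{s_n}=O(r_n)$, and eventually no shortening occurs. Then
\begin{gather*}
\nabla f(X_n+s_n)=v_n-B_ns_n=o(r_n).
\end{gather*}
By \eqref{eq:growth} and \eqref{eq:errorbound}, $h_{n+1}\leq h(X_n+s_n)=o(r_n^2)$, so $r_{n+1}=o(r_n)$.

(ii) By the {\L}ojasiewicz inequality \cite{Loj}, each point of $S$ has a neighborhood on which $\norm{\nabla f}\geq ch^\theta$ for some $c>0$ and $\theta\in[\frac12,1)$. By compactness, a single pair $c,\theta$ works on $\{h\leq b\}$ for small $b$. So \eqref{eq:armijo} gives \eqref{eq:descent} with $\theta<1\leq\alpha$. Lemma \ref{lem:super} yields $h_n\to0$, and hence $r_n\to0$, almost surely.
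\end{proof}

\section{Conclusion and Future Directions}
Almost sure quadratic convergence of the randomized Newton method requires neither the minimum value nor a unique minimizer. A sparse sequence of random function values is enough to set the noise amplitude, and with this choice every positive noise exponent works. With the exact minimum value, the thresholds for convergence and for quadratic convergence are $\alpha=\frac12$ and $\alpha=1$.

Several questions remain. We do not know whether condition \eqref{eq:schedule} can be dropped, which concerns only frequent probing with $\alpha\leq\frac12$ and minimizing manifolds of different dimensions. We have no tail bound for $N$ when $\alpha\leq\frac12$, and Corollary \ref{cor:other}(ii) gives no rate. On an unbounded domain one would need an additional mechanism that returns the iterates to a compact set. Finally, noisy function values can push the level below $f_{\min}$, which would keep the noise from vanishing and would call for a different estimator.

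\end{document}
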